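# UNIVERSAL PRIVACY UNDER REPEATED QUERIES: AN EXACT HIERARCHY OF PHASE TRANSITIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A release is universally safe if it helps no attacker more than any release of a given utility does. Recent work shows that such releases can become useless just below sufficiency. That work assumes that the attacker sees one output, but a randomised encoder behind an API can be called again. What is universally safe against an attacker who asks $k$ times? We answer exactly, for every $k$. Link two inputs if merging them is affordable, or if they lie in two cells of total size at least $k+2$ that can be formed with utility to spare. A safe release sees only the connected component of its input, and a noisy label of that component is safe. For releases built from the quotient, this settles every utility level, including the critical ones. With one query, it shows that the known lower bound on the collapse threshold is exact, and that safe utility generically jumps there. With many queries, the components become single-linkage clusters. Up to exponentially small leakage, universally optimal releases then exist on whole intervals below sufficiency, and we determine those intervals.

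## 1 INTRODUCTION

Randomised encoders can be averaged. An attacker who resubmits an input gets fresh noise each time, which is why some deployed systems store their first answer (Erlingsson et al., 2014). This bears directly on the theory of universal privacy (Anonymous, 2027). That theory proves that no release of intermediate utility is safest for all attributes at once. Its two witnesses erase the decision at random or blur it with noise, and repetition undoes both. Its collapse theorem for multiclass decisions rests on a linear dependence between output laws, which a second query can destroy. We therefore ask:

> *If the user queries a release once and the attacker queries it $k$ times, what can a universally safe release still reveal?*

The definition quantifies over all useful encoders, all attributes and all attackers. The answer is a clustering of the inputs, computed from finitely many Jensen–Shannon divergences.

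**Contributions.**

1. **What survives $k$ queries** (Theorem 1). We determine which inputs a safe release can tell apart, and hence when it can have positive utility.
2. **The location and order of the collapse** (Theorems 2, 3). With one query, the collapse occurs exactly at the utility of the cheapest merge. For every $k$, we decide whether it is continuous or a jump. On finite populations, the price is total up to an exact number of queries.
3. **The return of universal optimality** (Theorems 4, 5). Exact optimality stays impossible for every $k$. With a small tolerance and many queries, it holds precisely when single-linkage clustering retains the required utility.

Proofs are in Appendix A.

## 2 RELATED WORK

**Protecting against every adversary.** The closest work is Anonymous (2027), whose model is our case $k=1$. It gives sufficient conditions for collapse, for finite populations (its Theorem 2(b)) and for multiclass quotients (its Theorem 4). It proves positive safe utility below sufficiency only for binary decisions. Our lower-level obstruction, in the case $k=1$, is a version of its tilted hyperplanes. Khouzani & Malacaria (2017) and Stadler et al. (2024) also seek releases that protect against whole families of adversaries, from a single output. Taylor et al. (2026) optimise sequential releases under collusion.

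**Comparing repeated experiments.** Simulation is the order of Blackwell (1953). Mu et al. (2021) compare many repetitions of two given binary experiments. We fix the number of repetitions and look for a common garbling of an infinite family. For finite families, the most informative common garbling is the redundancy of Kolchinsky (2022). Our merging cost comes from the agglomerative Information Bottleneck (Slonim & Tishby, 1999).

**Dependence between tensor powers.** A minimal dependence among the $k$-th powers of vectors of rank $r$ needs at least $k(r-1)+2$ vectors. This follows from the Segre bound (Nagel & Trok, 2020), and from the generalisation of Kruskal's theorem by Lovitz & Petrov (2023). Linear independence does not suffice here. One release must be simulable from *all* competitors, so we need bounds that stay uniform as output laws collide. Lemma 2 obtains them by adapting Nagel and Trok's induction.

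## 3 PRELIMINARIES

**Inputs and releases.** The input $X$ takes $n$ values, with masses $w_x>0$. The decision $Y$ is finite, $p_x=P(Y\mid X=x)$, and $I=I(X;Y)>0$. A release $Z$ is a stochastic matrix $W$ with rows $W_x$ and any finite number of outputs. Its utility is $I(Z;Y)$. At level $\tau\in[0,I]$, a *competitor* is a release of utility at least $\tau$, and the *budget* is
$$\gamma=I-\tau .$$

**The quotient.** Inputs with the same $p_x$ form a decision class. The task is *reduced* if the $p_x$ are distinct. Comparing only with releases built from the quotient amounts to taking the classes as inputs, which gives a reduced task. Our setting thus covers both $U^\star$ on finite populations and $U^\star_\pi$, in the notation of Anonymous (2027).

**Repeated queries.** We write $Z^{\otimes k}$ for $k$ independent outputs on the same input. One release is *simulable* from another if it is a randomised post-processing of it. By Blackwell's theorem, this means that it is at least as private for every attribute and every attacker.

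**Definition 1 (Safety against $k$ queries).** A release $Z^\star$ is *$k$-safe* at level $\tau$ if $(Z^\star)^{\otimes k}$ is simulable from $Z^{\otimes k}$ for every competitor $Z$. The supremum of $I(Z^\star;Y)$ over such releases is $U_k^\star(\tau)$. Allowing a simulation error $\varepsilon$ in total variation, averaged over $X$, defines *$(k,\varepsilon)$-safety* and $U^\star_{k,\varepsilon}(\tau)$.

**Merging costs.** A nonempty set $A$ of inputs has centroid $p_A=P(Y\mid X\in A)$. Merging it into one cell costs utility
$$\Delta(A)=\sum_{x\in A}w_xD(p_x\|p_A).$$
The cost of a partition is the sum over its cells. For $x\ne y$, put $\Delta_{xy}=\Delta(\{x,y\})$ and
$$\Gamma_k(x,y)=\min\{\Delta(A)+\Delta(B):\ x\in A,\ y\in B,\ A\cap B=\emptyset,\ |A|+|B|\ge k+2\},$$
with $\min\emptyset=\infty$.

**Definition 2 (Clusters).** Link $x$ and $y$ if
$$\Delta_{xy}\le\gamma\quad\text{(a merge link)}\qquad\text{or}\qquad\Gamma_k(x,y)<\gamma\quad\text{(a two-cell link)}.$$
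The *clusters* are the connected components. The cluster of $X$ is $c_{k,\tau}$.

## 4 CONTRIBUTIONS: THE THEORY OF REPEATED QUERIES

### 4.1 WHAT SURVIVES $k$ QUERIES

**Theorem 1 (Safe information is the cluster label).** *Let $k\ge1$ and $\tau\in[0,I]$.*

*(a) Every $k$-safe release depends on the input only through $c_{k,\tau}$.*

*(b) Suppose that the task is reduced, or that $\gamma$ is not one of the finitely many values $\Gamma_k(x,y)$. Release $c_{k,\tau}$ with probability $\lambda$, and a uniformly random cluster otherwise. For all small $\lambda>0$, this release is $k$-safe.*

*Under the hypothesis of (b), therefore, $U^\star_k(\tau)>0$ if and only if $I(c_{k,\tau};Y)>0$.*

A two-cell link is the less obvious obstruction. A competitor can answer on $A\cup B$ with a coin whose bias is near 0 on $A$ and near 1 on $B$. The mean of any statistic of $k$ tosses is a polynomial of degree at most $k$ in the bias, so its values at $k+2$ inputs obey a linear relation. Varying the biases varies the relation, and only constants obey them all. Thus $A$ and $B$ cannot be safely distinguished, although each of these competitors distinguishes them almost perfectly.

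Part (b) is the main result. It says that no other obstruction exists, however many outputs the competitors use.

### 4.2 WHERE AND HOW THE COLLAPSE HAPPENS

Let $\tau_k=\inf\{\tau:U_k^\star(\tau)>0\}$ and $\Delta_{\min}=\min_{x\neq y}\Delta_{xy}$.

**Theorem 2 (Threshold and order).**

*(a) If $n\ge3$, then $\tau_1=I-\Delta_{\min}$.*

*(b) Let the task be reduced and $k\geq 1$. If $I(c_{k,\tau_k};Y)>0$, then $U_k^\star$ jumps from zero to a positive value at $\tau_k$. Otherwise $U_k^\star(\tau)=O(\tau-\tau_k)$ as $\tau\downarrow\tau_k$.*

*(c) For a reduced task with $n\ge3$ and a unique cheapest pair, $U_1^\star$ jumps at $\tau_1$.*

For quotients, Anonymous (2027) proved $\tau_1\ge I-\Delta_{\min}$ and noted that the threshold might be higher. By (a), it never is. By (c), a generic multiclass task has a discontinuity strictly below sufficiency.

**Theorem 3 (Finite populations).** *Let $n_{\max}$ and $n_{\min}$ be the numbers of inputs in the largest and smallest decision classes. The following are equivalent:*

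*(i) at every $\tau<I$, all $k$-safe releases are independent of $X$;*

*(ii) $k\le n_{\max}+n_{\min}-2$.*

With one query, two decision-equivalent records already make the price total at every $\tau<I$. The finite-population margin in Theorem 2(b) of Anonymous (2027) is then unnecessary.

### 4.3 PERSISTENT ATTACKERS

**Theorem 4 (No exact optimum).** *For every $k$ and every $0<\tau<I$, no $k$-safe release has utility at least $\tau$.*

This impossibility can be fragile. For $k\ge n-1$ there are no two-cell links. The clusters are then the single-linkage clusters of $\Delta_{xy}$ at height $\gamma$, and we write $c_\tau$ for their label.

**Theorem 5 (Universal optimality returns).**

*(a) Suppose that $c_\tau$ has at least two values. Let $\Delta^+$ be the least $\Delta_{xy}$ across clusters, and $s=1-\gamma/\Delta^+>0$. For every $k$, the hard code $c_\tau$ is $(k,ne^{-ks^2/2})$-safe.*

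*(b) Fix $\tau$ and $0<\varepsilon<\min_xw_x$. For large $k$,*
$$I(c_\tau;Y)\le U^\star_{k,\varepsilon}(\tau)\le I(c_\tau;Y)+O(k^{-1/2}).$$

*Hence a $(k,\varepsilon)$-safe release of utility at least $\tau$ exists for all large $k$ if and only if $I(c_\tau;Y)\ge\tau$.*

## 5 EXAMPLES

**Two pairs of similar classes.** Take four equally likely classes with $P(Y=1\mid x)=0.05,\ 0.15,\ 0.85,\ 0.95$. In nats, $I\approx0.3825$, $\Delta_{12}=\Delta_{34}\approx0.0072$ and $\Delta_{23}\approx0.1352$.

| queries | $I-\tau_k$ | $\tau_k/I$ | transition |
|---|---|---|---|
| $k=1$ | $\Delta_{12}$ | 0.981 | jump |
| $k=2$ | $\Delta_{12}+\Delta_{34}$ | 0.962 | jump |
| $k\ge3$ | $\Delta_{23}$ | 0.647 | continuous |

Against a persistent attacker, the code $\{1,2\},\{3,4\}$ is universally optimal, in the sense of Theorem 5, throughout $(\tau_3,\tau_2]$. This code is not sufficient. The quotient is optimal on $(\tau_1,I]$, and no release is optimal on the gap $(\tau_2,\tau_1]$.

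**Label marginals.** The multiclass thresholds tabulated by Anonymous (2027), such as 94.5% on Cora and 94.0% on CIFAR-10, are exact. On CIFAR-10 all pairs tie, so the transition is continuous and does not move with $k$.

## 6 DISCUSSION

**Why a stronger attacker permits more.** Safety is relative to the competitors. Repetition removes the protection that they draw from noise, but leaves the protection that they draw from merging. For large $k$, a release need only match the affordable merges.

**Scope.** We assume finitely many inputs or classes, and fresh randomness at each query. If all encoders store their answers, the relevant case is $k=1$. We do not compute the positive values of $U_k^\star$, and the constant $\lambda$ comes from a compactness argument. For tasks that are not reduced, Theorem 1(b) omits finitely many levels.

## 7 CONCLUSION

The information that can be released with universal safety is a cluster label, and the clusters split as the attacker asks more often. With one query, utility to spare after a single merge destroys everything. With many, only chains of affordable merges matter, and a safest release can exist below sufficiency.

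## REFERENCES

Anonymous. Universal privacy is all-or-nothing: A phase transition at decision sufficiency. Submitted to *ICLR*, 2027.

D. Blackwell. Equivalent comparisons of experiments. *Annals of Mathematical Statistics*, 1953.

E. B. Davies. Information and quantum measurement. *IEEE Transactions on Information Theory*, 1978.

J. Edmonds. Minimum partition of a matroid into independent subsets. *Journal of Research of the National Bureau of Standards B*, 1965.

Ú. Erlingsson, V. Pihur, and A. Korolova. RAPPOR: Randomized aggregatable privacy-preserving ordinal response. In *CCS*, 2014.

M. H. R. Khouzani and P. Malacaria. Leakage-minimal design: Universality, limitations, and applications. In *CSF*, 2017.

A. Kolchinsky. A novel approach to the partial information decomposition. *Entropy*, 2022.

B. Lovitz and F. Petrov. A generalization of Kruskal's theorem on tensor decomposition. *Forum of Mathematics, Sigma*, 2023. arXiv:2103.15633.

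X. Mu, L. Pomatto, P. Strack, and O. Tamuz. From Blackwell dominance in large samples to Rényi divergences and back again. *Econometrica*, 2021.

U. Nagel and B. Trok. Segre's regularity bound for fat point schemes. *Annali della Scuola Normale Superiore di Pisa*, 2020. Numbering as in arXiv:1611.06279.

N. Slonim and N. Tishby. Agglomerative information bottleneck. In *NeurIPS*, 1999.

T. Stadler, B. Kulynych, M. Gastpar, N. Papernot, and C. Troncoso. The fundamental limits of least-privilege learning. In *ICML*, 2024.

S. Taylor, P. K. Vippathalla, and J. Coon. Adaptive privacy of sequential data releases under collusion. arXiv:2601.21859, 2026.

## A PROOFS

**Notation.** A vector $m\in\mathbb R_+^n$ has mass $|m|$ and, if nonzero, centroid $p_m=\sum_xm_xp_x/|m|$. Put $\psi(m)=|m|H(p_m)-\sum_xm_xH(p_x)$ and $\psi(0)=0$. For every law $q$,
$$\sum_xm_xD(p_x\|q)=\psi(m)+|m|\,D(p_m\|q).\tag{1}$$
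So $\psi$ is continuous, nonnegative, homogeneous, superadditive and nondecreasing, and $\Delta(A)=\psi(w\mathbf 1_A)$. The *loss* of $W$ on a set $S$ is
$$L_S(W)=\sum_z\psi\big((w_xW_x(z))_{x\in S}\big).$$
On the whole input set it equals $L(W)=I-I(Z;Y)$. For disjoint $S$ and $S'$,
$$L_S(W)+L_{S'}(W)\le L_{S\cup S'}(W)\le L(W).\tag{2}$$
If the rows agree on $S$, then $L_S(W)=\Delta(S)$. The *rank* of $S$ is the rank of its rows. A set is *crowded* if it has rank $r\ge2$ and at least $k(r-1)+2$ elements.

### A.1 LINKED INPUTS CANNOT BE SEPARATED

**Proof of Theorem 1(a).** Let $Z^\star$ be $k$-safe. Fix an output $o$ and put $f(x)=P(Z^\star=o\mid x)$. If $\Delta_{xy}\le\gamma$, the code that merges only $x$ and $y$ is a competitor, so $f(x)=f(y)$.

Suppose that $\Gamma_k(x,y)<\gamma$, with witnesses $A\ni x$ and $B\ni y$. Shrink them so that $S=A\cup B$ has exactly $k+2$ elements. Consider the release that reveals every input outside $S$, and tosses a coin of bias $t_a$ on each $a\in S$. At $t=\mathbf 1_B$ its loss is $\Delta(A)+\Delta(B)<\gamma$. It is therefore a competitor for a nonempty open set of vectors $t$ with distinct coordinates.

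For each such $t$, simulability gives a polynomial $Q$ of degree at most $k$ with $f(a)=Q(t_a)$ on $S$. Its divided difference of order $k+1$ vanishes:
$$\sum_{a\in S}\frac{f(a)}{\prod_{b\in S\setminus\{a\}}(t_a-t_b)}=0 .$$
This rational function of $t$ vanishes on an open set, hence identically. Multiplying by $t_x-t_y$ and letting $t_y\to t_x$ gives $f(x)=f(y)$. □

### A.2 THREE LEMMAS

For $r\le|S|$, let $\mathrm{opt}_r(S)$ be the least cost of a partition of $S$ into $r$ nonempty cells. Splitting a cell never raises the cost, so (1) gives
$$\mathrm{opt}_r(S)=\min_{q_1,\dots,q_r}\sum_{x\in S}w_x\min_iD(p_x\|q_i).\tag{3}$$
Part (a) below is a standard extreme-point argument, in the style of Davies (1978).

**Lemma 1 (From rank to cells).** *Let $S$ have rank $r$ under $W$.*

*(a) $\mathrm{opt}_r(S)\le L_S(W)$.*

*(b) In a reduced task, at any minimiser of (3), every $x\in S$ has a unique nearest $q_i$, and every $q_i$ is used.*

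*(c) In a reduced task, equality in (a) implies that the rows take exactly $r$ values on $S$.*

*Proof.* (a) Restrict $W$ to $S$ and discard zero columns. The vectors $\beta\ge0$ with $\sum_z\beta_zW_x(z)=1$ for all $x\in S$ form a polytope containing $\mathbf 1$. Its vertices have at most $r$ nonzero entries. The loss of $V_x(z)=\beta_zW_x(z)$ is linear in $\beta$, so some vertex has $L_S(V)\le L_S(W)$. With $q_z$ the centroid of output $z$,
$$L_S(V)=\sum_{x,z}w_xV_x(z)D(p_x\|q_z)\ge\sum_xw_x\min_zD(p_x\|q_z)\ge\mathrm{opt}_r(S).\tag{4}$$

(b) Every cell with at least two inputs contains one whose posterior differs from the centroid. Splitting it off lowers the cost, so $\mathrm{opt}_r(S)$ is strictly decreasing in $r$. At a minimiser, the $q_i$ are therefore distinct, and every nearest-point assignment uses them all. By (1), the cells of each such assignment have centroids exactly $q_i$. If $x$ were tied between $q_i$ and $q_l$, moving it would change neither centroid. Then $q_i=p_x=q_l$, a contradiction.

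(c) By (b), equality in (4) makes $V$ deterministic with $r$ nonempty cells. Its columns are multiples of columns of $W$, and they span the $r$-dimensional column space. So the rows of $W$ are constant on these cells. □

We next consider sequences $u_x^j\to u_x$ in $\mathbb R^N$ whose limits are probability vectors. Rank and crowding refer to the limits. A *group* is a maximal set of inputs with the same limit. A sequence of polynomials is *bounded* if its coefficients are. A function $g$ is *estimable* on a set $S$ if there are bounded polynomials $F^j$ of degree at most $k$ with $F^j(u_x^j)=g(x)$ for all $x\in S$ and all large $j$. If no set is named, we mean all inputs.

We use two published facts about a finite family $E$ of vectors with rank function $\rho$.

- **(E)** If $|S|\le k\rho(S)$ for all $S\subseteq E$, then $E$ is a union of $k$ independent sets (Edmonds, 1965).
- **(NT)** Let $k,p\ge1$, and suppose that $|S|\le k\rho(S)-p$ for all nonempty $S\subseteq E$. For every vector $\delta\ne0$ there is an independent set $J\subseteq E$, not spanning $\delta$, such that $|S|\le(k-1)\rho(S)-(p-1)$ for all nonempty $S\subseteq E\setminus J$ (Nagel & Trok, 2020, Corollary 2.7).

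**Lemma 2 (Uniform interpolation).** *If a group $T$ is contained in no crowded set, then $\mathbf 1_T$ is estimable.*

*Proof.* Let $E$ be the set of other inputs, $u_T$ the common limit on $T$, and $\rho(S)=\dim\operatorname{span}\{u_x-u_T:x\in S\}$. The rank of $S\cup T$ is $\rho(S)+1$, so the hypothesis reads
$$|S|\le k\rho(S)-(|T|-1)\qquad\text{for }\emptyset\ne S\subseteq E.\tag{5}$$
We prove the following claim by induction on $|T|$, for all $k$ and $E$.

*Under (5), for all bounded $G^j$ of degree at most $k$, there are bounded $F^j$ of degree at most $k$ that, for large $j$, equal $G^j$ at the points $u^j_x$ of $T$ and vanish at those of $E$.*

The lemma is the case $G^j=1$. If $E$ is empty, take $F^j=G^j$. Otherwise (5) gives $|T|\le k$. Fix $a\in T$ and translate so that $u_a^j=0$.

By (E), the limits on $E$ split into $k$ independent sets. For each set, there are bounded linear forms $\ell^j$ equal to 1 at its points $u^j_x$. The product $H^j$ of the $k$ factors $1-\ell^j$ vanishes on $E$ and satisfies $H^j(0)=1$. If $|T|=1$, take $F^j=G^j(0)H^j$.

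Let $|T|\ge2$, and apply (NT) with $p=|T|-1$ to every $\delta\neq0$. The spans of the resulting sets $J$ have trivial common intersection, so their annihilators span the dual space. We can thus choose a basis $\ell_1,\dots,\ell_N$ of linear forms, each $\ell_i$ vanishing on the limits of one such set $J_i$. As $J_i$ is independent, there are forms $\ell_i^j\to\ell_i$ that vanish at $u_x^j$ for $x\in J_i$.

These forms converge to a basis, so we can write
$$G^j-G^j(0)H^j=\sum_i\ell_i^jG_i^j$$
with $G_i^j$ bounded and of degree at most $k-1$. By (NT), the triple $(k-1,\ T\setminus\{a\},\ E\setminus J_i)$ satisfies (5). Induction gives bounded $F_i^j$ of degree at most $k-1$ that equal $G_i^j$ on $T\setminus\{a\}$ and vanish on $E\setminus J_i$. Then
$$F^j=G^j(0)H^j+\sum_i\ell_i^jF_i^j$$
has the required values at $a$, on $T\setminus\{a\}$ and on $E$. □

The last lemma is needed only at critical budgets.

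**Lemma 3 (Competitors with no slack).** *Let the task be reduced and $W^j\to W$. Let $S$ consist of $r<|S|$ groups whose rows in $W$ have disjoint supports. Suppose that this partition costs $\mathrm{opt}_r(S)=\gamma$, and that $L_S(W^j)\le\gamma$. Let $\mathcal V=\operatorname{span}\{W_x:x\in S\}$.*

*Then, along a subsequence, there are $x\ne x'$ in one group of $S$ and linear maps $\Pi^j\to\Pi$ such that $\Pi$ is the identity on $\mathcal V$ and $\Pi^jW_x^j=\Pi^jW_{x'}^j$.*

*Proof.* If two rows in a group of $S$ coincide infinitely often, take the identity maps. Otherwise, pass to a subsequence along which all normalised differences within these groups converge. Suppose that one of them, $e^j$, has a limit $e\notin\mathcal V$. Choose a linear form $\phi$ with $\phi(e)=1$ and $\phi|_{\mathcal V}=0$. Then $\Pi^ju=u-e^j\phi(u)/\phi(e^j)$ works.

It remains to rule out that all the limits lie in $\mathcal V$. Let $O_T$ be the support of group $T$ under $W$, and let $O_0$ be the set of remaining outputs. Let $\theta\to0$ be the largest distance between rows of $W^j$ in a common group of $S$. Put
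$$\eta=\sum_T\ \sum_{x\in S\setminus T}w_xW_x^j(O_T).$$
A nonzero vector of $\mathcal V$ with coordinate sum zero vanishes on $O_0$ and has nonzero mass on at least two sets $O_T$. Hence rows in a common group differ by $o(\theta)$ on $O_0$, and $0<\theta=O(\eta)$.

Put $d_x=D(p_x\|p_T)$ for $x\in T$, and $m_z=(w_xW_x^j(z))_{x\in S}$. For $z\in O_0$, superadditivity and monotonicity give
$$\psi(m_z)\ge\sum_T\Delta(T)\min_{x\in T}W_x^j(z)=\sum_xm_z(x)d_x-o(\theta).$$

For $z\in O_T$, write $\psi(m_z)=\sum_xm_z(x)D(p_x\|q_z)$, where the centroid $q_z$ tends to $p_T$. By Lemma 1(b) and lower semicontinuity, there is $\kappa>0$ such that eventually $D(p_x\|q_z)\ge d_x+\kappa$ for all $x\in S\setminus T$. By (1), the terms with $x\in T$ sum to at least
$$\psi(m_z\mathbf 1_T)=\sum_{x\in T}m_z(x)d_x-|m_z\mathbf 1_T|\,D(p_{m_z\mathbf 1_T}\|p_T).$$
The last divergence is $O(\theta^2)$, because its arguments have the same support and differ by $O(\theta)$.

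Summing over $z$ gives $L_S(W^j)\ge\gamma+\kappa\eta-o(\theta)$. This exceeds $\gamma$ for large $j$, a contradiction. □

### A.3 CLUSTERS CAN BE SEPARATED

**Proof of Theorem 1(b).** We may assume that there are $g\ge2$ clusters.

*Step 1: bounded unbiased estimators suffice.* Suppose that there is a constant $M$ with the following property. For every competitor $Z$ and every cluster $C$, some function $f_C$ satisfies
$$|f_C|\le M,\qquad\mathbb E[f_C(Z_1,\dots,Z_k)\mid X=x]=\mathbf 1_C(x).\tag{6}$$
After redefining one $f_C$ and enlarging $M$, we have $\sum_Cf_C=1$. Let $R_C$ be the law of the noisy label on $C$, and set
$$K(o\mid z)=\sum_Cf_C(z)R_C^{\otimes k}(o).$$
Each row of $K$ sums to one. As $\lambda\to0$, its entries tend to $g^{-k}$, uniformly over competitors. So $K$ is a stochastic kernel for small $\lambda$. By (6), it simulates $k$ independent noisy labels exactly.

*Step 2: reduction to $N=2n+1$ outputs.* Given a competitor $W$, consider the seminorm $h(v)=\|\sum_xv_xW_x\|_1$. Auerbach's lemma, applied modulo its kernel, gives a basis $v^1,\dots,v^n$ of $\mathbb R^n$ with $|a_i|h(v^i)\le h(\sum_la_lv^l)$ for all $a$ and $i$.

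The $n$ row sums, the loss and the $n$ numbers $h(v^i)$ are linear under nonnegative rescaling of the columns. By Carathéodory's theorem for cones, some rescaling $W'$ preserves them all and has at most $N$ nonzero columns. It is a competitor, and its seminorm is at most $nh$.

By Hahn–Banach, each column of $W'$ has the form $W'_x(z)=\mathbb E[\xi_z(Z)\mid x]$ with $|\xi_z|\le n$. A monomial of degree $d\le k$ in $W'_x$ is then the conditional mean of a product $\xi_{z_1}(Z_1)\cdots \xi_{z_d}(Z_d)$.

For (6), it thus suffices to interpolate each $\mathbf 1_C$ at the rows of every $N$-output competitor, with degree at most $k$ and uniformly bounded coefficients. If this were impossible, compactness would give competitors $W^j\to W$ such that coefficients bounded by $j$ do not suffice for $W^j$. We show that all cluster indicators are estimable along a subsequence, which is a contradiction.

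We have $L(W)\le\gamma$. Every group $T$ satisfies $\Delta(T)=L_T(W)\le\gamma$, so it lies in one cluster. Consider the condition
$$\text{two groups }A,B\text{ in different clusters have }|A|+|B|\ge k+2.\tag{$*$}$$

*Step 3: the case where $(*)$ fails.* For each crowded set $S$, of rank $r$, fix a cheapest partition into $r$ cells. By Lemma 1(a), it costs at most $L_S(W)$. If the task is reduced and equality holds, choose the partition by equal rows. This is allowed by Lemma 1(c) and (2).

Take two different cells $A,B$ with $|A|+|B|\ge k+2$, from one crowded set or from two disjoint ones. We claim that they lie in a common cluster. By (2), $\Delta(A)+\Delta(B)\le\gamma$, so each lies in a cluster. If these clusters differ, there is no two-cell link between them. Then
$$\Gamma_k(x,y)=\Delta(A)+\Delta(B)=\gamma\qquad(x\in A,\ y\in B).$$
By hypothesis, the task is reduced. Equality also holds in Lemma 1(a) for the crowded sets involved. So $A$ and $B$ are contained in groups, which gives $(*)$. This proves the claim.

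Let $A_1$ be a largest cell of a crowded set $S$. Every other cell $A_i$ satisfies $|A_1|+|A_i|\ge k+2$. This is clear if $|A_1|>k$. Otherwise, the remaining $r-2$ cells hold at most $k(r-2)$ inputs, and $|S|\ge k(r-1)+2$ gives the bound.

By the claim, $S$ lies in one cluster. Moreover $|A_1|\ge(k+2)/2$, so the claim also applies to the largest cells of two disjoint crowded sets. Intersecting crowded sets share a cluster as well. Hence *one cluster $C_0$ contains all crowded sets*.

By Lemma 2, every group outside $C_0$ has an estimable indicator. Summing gives the indicator of every other cluster, and subtracting from 1 gives that of $C_0$.

*Step 4: the structure of $W$ when $(*)$ holds.* Assume $|A|\ge|B|$. By (2) and the absence of a link, $\Delta(A)+\Delta(B)=\gamma$. This is a value of $\Gamma_k$, so the task is reduced. Let $q_z$ be the centroid of output $z$. By (1),
$$\gamma\ge L(W)=\sum_T\Delta(T)+\sum_{T,z}P(X\in T)\,W_T(z)\,D(p_T\|q_z),$$
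where $T$ ranges over the groups. So all groups other than $A$ and $B$ are singletons, and groups that share an output have equal centroids.

The centroids are in fact distinct:

- Two singletons have different centroids because the task is reduced.
- If $p_A=p_B$, then $\Delta(A\cup B)=\gamma$, which links $A$ to $B$.
- If $p_A=p_y$ for some $y\notin A\cup B$, replace one element of $A$ by $y$. This strictly lowers the cost and keeps an element of $A$, so it links $A$ to $B$. The same argument applies to $B$ if $|B|\ge2$.

The groups therefore have disjoint supports, and their rows are linearly independent. Also $|A|+|B|=k+2$. Otherwise, deleting some $x\in A$ with $p_x\ne p_A$ would give a two-cell link.

*Step 5: estimators when $(*)$ holds.* We apply Lemma 3 to a suitable set $S$. In each of the three cases below, the groups form a cheapest partition of $S$, because a cheaper one would link all of $S$ into a single cluster. Let $x,x'$ and $\Pi^j$ be given by the lemma.

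*Case $k=1$.* Take for $S$ all inputs. The groups are the pair $A$ and $n-2$ singletons. The maps $\Pi^j$ identify the two points of $A$, and the resulting $n-1$ points have independent limits. So bounded linear forms interpolate every group indicator.

*Case $k\ge2$ and $|B|\ge2$.* Take $S=A\cup B$. The set $S\setminus\{x'\}$ has $k+1$ elements, hence no crowded subset. Apply Lemma 2 to its projected points and compose with $\Pi^j$. This makes $\mathbf 1_A$ and $\mathbf 1_B$ estimable on $S$.

Now consider a set of rank $r\ge2$ that contains a singleton group. If it meets at most one of $A$ and $B$, it has at most $k+r-1$ elements. If it meets both, then $r\ge3$ and it has at most $k+r$ elements. In neither case is it crowded. By Lemma 2, every singleton indicator is estimable. Subtracting bounded multiples of these corrects the polynomials for $\mathbf 1_A$ and $\mathbf 1_B$ outside $S$.

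*Case $k\ge2$ and $|A|=k+1$.* For each $y$ outside the cluster of $A$, take $S=A\cup\{y\}$. Composing with $\Pi^j$ gives a bounded linear form that equals 1 at $W_y^j$ and vanishes at both $W_x^j$ and $W_{x'}^j$. For each of the other $k-1$ inputs $a\in A$, independence gives a bounded linear form that equals 1 at $y$ and vanishes at $a$ and at all other singletons. The product of these $k$ forms interpolates $\mathbf 1_y$. Sums and one complement give all cluster indicators.

This proves (b). The noise matrix is invertible for $\lambda>0$, so the noisy label is independent of $Y$ only if $c_{k,\tau}$ is. Together with (a), this gives the last assertion of the theorem. □

### A.4 THE REMAINING THEOREMS

Suppose that the rows of $Z$ within each cell of a partition $c$ are at total variation distance at most $\eta$. In each cell they share a common part of mass at least $1-n\eta$. Convexity of mutual information in the channel gives
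$$I(Z;Y)\le I(c;Y)+I(Z;X\mid c)\le I(c;Y)+n\eta\log n.\tag{7}$$

**Proof of Theorem 2.** (a) If $\gamma>\Delta_{\min}$, a cheapest pair forms a two-cell link with every other input, so there is one cluster. If $\gamma<\Delta_{\min}$, the task is reduced and there are no links. Apply Theorem 1.

(b) The first assertion follows from Theorem 1 at $\tau_k$. For the second, put $\gamma_k=I-\tau_k$. It is positive, since a reduced task has no links at small budgets.

Let $Z^\star$ be $k$-safe at a level $\tau$ slightly above $\tau_k$. The two-cell links at $\tau_k$ persist, so the rows of $Z^\star$ agree across them. For a merge link $xy$ at $\tau_k$, consider the release that merges $x$ and $y$ with probability $\gamma/\gamma_k$ and otherwise reveals $X$. It is a competitor at level $\tau$. Hence the rows of $Z^\star$ at $x$ and $y$ are within $k(1-\gamma/\gamma_k)$ in total variation. Chaining along links and applying (7) to $c_{k,\tau_k}$ gives $I(Z^\star;Y)=O(\tau-\tau_k)$.

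(c) At $\gamma=\Delta_{\min}$, only the cheapest pair is linked. The cluster label has utility $I-\Delta_{\min}=\mathrm{opt}_1-\mathrm{opt}_{n-1}$. This is positive because $\mathrm{opt}_r$ is strictly decreasing. □

**Proof of Theorem 3.** A set has cost zero exactly when it lies in one decision class. Under (ii), a largest class forms a two-cell link with every other class, for every $\gamma>0$. Theorem 1(a) gives (i).

If (ii) fails, take $\gamma>0$ below every positive value of $\Delta$. Then $\gamma$ is not a value of $\Gamma_k$, and no link leaves a smallest class. Theorem 1(b) gives a $k$-safe release that depends on $X$. □

**Proof of Theorem 4.** Suppose that $V$ is $k$-safe and has utility at least $\tau$. Since $\tau<I$, some competitor has only positive entries. Hence every nonzero column of $V$ is positive, and we discard the others. Since $\tau>0$, two rows $V_x$ and $V_y$ differ. So $R=\max_zV_x(z)/V_y(z)$ exceeds 1, and some column $v$ has $v_x<v_y$.

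Choose an input $a$ whose posterior differs from the centroid of that output. Split the column into $v/2\pm\eta\mathbf 1_{\{a\}}$. For small $\eta>0$, this strictly raises the utility and leaves $R$ unchanged. Now mix every row with a small multiple of the uniform law. The result is a competitor whose largest ratio is some $R'<R$.

After $k$ queries, the largest ratios are $R'^k<R^k$. Post-processing cannot raise the largest likelihood ratio, which contradicts the safety of $V$. □

**Proof of Theorem 5.** The affinity $b(P,Q)=\sum_z\sqrt{P(z)Q(z)}$ is multiplicative over products. It satisfies $1-\mathrm{TV}\le b\le e^{-\mathrm{TV}^2/2}$.

(a) For a competitor $W$ and inputs $x,y$ in different clusters, monotonicity of $\psi$ gives
$$\gamma\ge L_{\{x,y\}}(W)\ge\Delta_{xy}\sum_z\min\{W_x(z),W_y(z)\}.$$
So $\mathrm{TV}(W_x,W_y)\ge s$. From $k$ queries, output the cluster of the most probable input. The error probability is at most $\sum_{x,y}\sqrt{w_xw_y}\,e^{-ks^2/2}\le ne^{-ks^2/2}$. Repeating this answer $k$ times simulates $c_\tau^{\otimes k}$ with the same error.

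(b) The lower bound follows from (a), and is trivial if there is one cluster. Let $V$ be $(k,\varepsilon)$-safe and let $xy$ be a merge link. Comparing with the code that merges $x$ and $y$ gives $\mathrm{TV}(V_x^{\otimes k},V_y^{\otimes k})\le\varepsilon/\min_aw_a$. Therefore
$$0<1-\frac{\varepsilon}{\min_aw_a}\le b(V_x,V_y)^k\le e^{-k\,\mathrm{TV}(V_x,V_y)^2/2}.$$
So $\mathrm{TV}(V_x,V_y)=O(k^{-1/2})$. Chaining along links and applying (7) gives the upper bound. □
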